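# No Combinatorial Dimension Characterizes Class-Wise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *class-wise learning* (CWL), one score function is trained for each class from the examples of that class alone, and a test point is assigned to the class with the highest score. Goldberg (2001) asked when such learners can achieve PAC guarantees. We show that, unlike in ordinary PAC learning, the answer is not given by a combinatorial dimension. For every constant $k$, it is NP-hard under randomized reductions to tell whether a finite concept class of VC dimension at most 6 can be learned to every error $\epsilon$ from $O(\epsilon^{-3})$ examples, or cannot be learned to error $1/200$ from $k$ examples. Hence no dimension with efficiently checkable witnesses characterizes CWL unless the polynomial hierarchy collapses. For dimensions with witnesses of bounded size, the conclusion is unconditional. We also prove that learnability is equivalent to a compression property.

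## 1. Introduction

Fitting a separate model to each class is one of the oldest ways to build a classifier. It is also attractive when classes arrive over time, because adding a class changes no earlier model and needs no earlier data. The difficulty is that scores trained in isolation must be comparable at test time. Goldberg (2001; 2006) formalized this approach in the PAC framework. We study its sample complexity. Domains are finite or countable throughout.

**Definition 1.1 (Class-Wise Learning (CWL)).** Let $\mathcal H$ be a family of subsets of $\mathcal X$. Distributions $P,Q$ are *separated* if $\{P(h),Q(h)\}=\{0,1\}$ for some $h\in\mathcal H$. A *learner* is a possibly randomized map from a sample $S\in\mathcal X^m$ to a score function $s_S:\mathcal X\to\mathbb R$. Its error on $(P,Q)$ is
$$\operatorname{err}(P,Q)=\Pr_{S\sim P^m,\;T\sim Q^m,\;x\sim P}\big[s_S(x)\le s_T(x)\big],$$
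where the two runs use independent randomness.

**Definition 1.2 (Learnability).** Let $m_{\mathcal H}(\epsilon)$ be the least $m\ge1$ for which some learner has error at most $\epsilon$ on every separated ordered pair. The class $\mathcal H$ is *learnable* if $m_{\mathcal H}(\epsilon)<\infty$ for all $\epsilon>0$. A family of classes is *uniformly learnable* if, for each $\epsilon>0$, $m_{\mathcal H}(\epsilon)$ is bounded over the family.

Breaking ties by a fair coin changes the error by a factor of at most 2. With $n$ pairwise separated classes, the highest score is wrong with probability at most $(n-1)\epsilon$. The learner is not told the label of its class. This matters little once $\mathcal H$ is closed under complements, which leaves $m_{\mathcal H}$ unchanged: learners $s^+,s^-$ for the two labels then give a single learner $s^++s^-$ with at most twice the error.

Goldberg's question is which classes are learnable in this way. For ordinary PAC learning, the VC dimension gives the answer (Blumer et al., 1989), and it is natural to seek a counterpart for CWL. Our contributions are as follows.

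**(1).** We prove that **there is no such dimension**. This holds unconditionally for dimensions witnessed by a bounded number of points. Under a standard complexity assumption, it holds for all dimensions whose witnesses can be checked in polynomial time. Both statements include scale-sensitive dimensions.

**(2).** We give **a characterization by compression**. A class is learnable exactly when a few examples suffice to outscore any bounded number of *known* rival scores.

The construction also yields a class that is learnable if the runs share a random seed and is not learnable otherwise.

## 2. Related Work

On the **theoretical side**, the closest work is that of Goldberg (2001; 2006). He gave learners for several geometric classes, for parities, for functions of boundedly many variables, and for monomials under product distributions. He left open whether any class distinguishes his framework from PAC learning. We know of no published characterization of the learnable classes. Learning from positive examples (Natarajan, 1987) and out-of-distribution detection (Fang et al., 2022; Garov & Chaudhuri, 2025) also train on one class. There a single model must make the decision, whereas in CWL only a comparison between two models must be right.

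Dimensions have been ruled out for other problems. Ben-David et al. (2019) did so for expectation maximization over a family of sets, using independence from ZFC. Lechner & Ben-David (2024) did so for distribution learning, using arbitrarily slow learning rates. Our obstruction occurs for binary classification on finite domains. The VC dimension itself is believed to be hard to compute (Papadimitriou & Yannakakis, 1996), but comparing it with a fixed constant takes polynomial time. Our hardness result concerns fixed constants with an arbitrarily large gap.

We use fractional stable matchings (Scarf, 1967; Aharoni & Fleiner, 2003), approximately stable committees (Jiang et al., 2020), and the hardness of graph coloring (Feige & Kilian, 1998; Zuckerman, 2007). Passing from a graph to its cliques follows the reduction of Chekuri & Khanna (2004) for vector scheduling. Removing short cycles by a random blow-up follows Erdős & Hajnal (1966) and Feder & Vardi (1998).

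On the **empirical side**, class-incremental systems have been built from one generative model per class (van de Ven et al., 2021) and from one-class models (Hu et al., 2021). Our results concern distribution-free guarantees when such models are trained in complete isolation.

## 3. Learnability of CWL

We begin with the intuition. At a test point, the scores place all training distributions in a linear order. The concept class forces some of the comparisons in this order. If the forced comparisons form a cycle, the learner must give one of them up at that point. It can afford to do so at only a few points of each distribution. Choosing where to break all the cycles is therefore a global problem, and we show that it can encode graph coloring.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $m_{\mathcal H}(\epsilon)$ | examples per class needed for error $\epsilon$ |
| $\mathcal H_Y$ | the restriction $\{h\cap Y:h\in\mathcal H\}$, with domain $Y$ |
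| $\operatorname{Unif}(A)$ | uniform distribution on the entries of $A$ |
| $s_P(x)$ | the random score $s_S(x)$ for $S\sim P^m$ |
| $\operatorname{med}(A,x)$ | a fixed median of $s_{\operatorname{Unif}(A)}(x)$ |

We first describe learnability by a deterministic condition.

**Definition 3.1 (Response Scheme).** A *$(t,c)$-response scheme* is a function $\sigma:\mathcal X^c\times\mathcal X\to\mathbb R$ with the following property. Let $C$ be a concept or its complement, let $S$ be a nonempty finite sequence in $C$, and let $A_1,\dots,A_t\in(\mathcal X\setminus C)^c$. Then some $c$-tuple $A_0$ of entries of $S$, with repetitions allowed, satisfies
$$\sigma(A_0,x)>\max_{1\le j\le t}\sigma(A_j,x)$$
for at least half of the entries $x$ of $S$. Let $c_{\mathcal H}(t)$ be the least $c\ge1$ for which such a scheme exists.

**Theorem 3.2 (Learnability is equivalent to compression).** $\mathcal H$ is learnable if and only if $c_{\mathcal H}(t)<\infty$ for every $t$. Quantitatively,
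$$c_{\mathcal H}(t)\le 16t\,m_{\mathcal H}\big(1/(16t)\big)^2 .$$
Conversely, for $t=\lceil257/\epsilon\rceil$ and $c=c_{\mathcal H}(t)$, we have $m_{\mathcal H}(\epsilon)=O(ct^2\log(ct))$.

See Appendix A.1 for the proof. A response scheme is evidence that a class is easy. A dimension would supply the opposite kind of evidence, namely a configuration that makes a class hard. We allow a sequence of parameters in order to include scale-sensitive dimensions.

**Definition 3.3 (Dimension).** A *dimension* is a sequence $D_1,D_2,\dots$ of functions from finite classes, given as 0/1 matrices, to $\mathbb N$.

- It *characterizes CWL* if a family of finite classes is uniformly learnable exactly when each $D_j$ is bounded on it.
- It is *local* if for all $j,t$ there is a $g$ such that $D_j(\mathcal H)\ge t$ implies $D_j(\mathcal H_Y)\ge t$ for some $Y$ with $|Y|\le g$.
- It is *certifiable* if, for all fixed $j,t$, the property $D_j(\mathcal H)\ge t$ is in NP.

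The VC dimension, Littlestone dimension, threshold dimension and star number are both local and certifiable. Certifiability also allows witnesses as large as the class itself. The next two theorems are our main results.

**Theorem 3.4 (Hardness with an arbitrary gap).** Fix any $k\ge1$. Given the matrix of a finite class $\mathcal H$ of VC dimension at most 6, it is NP-hard under randomized polynomial-time reductions to distinguish between:

**(a)** $m_{\mathcal H}(\epsilon)\le\lceil10/\epsilon\rceil^3$ for every $\epsilon\in(0,1)$;

**(b)** $m_{\mathcal H}(1/200)>k$.

**Theorem 3.5 (No local obstruction).** For all $k,g$, there is a finite class of VC dimension at most 6 that satisfies (b), while each of its restrictions to at most $g$ points satisfies (a).

Both are proved in Appendix A.2. The bound in (a) does not depend on $k$. This is what excludes even a dimension that is only loosely related to the sample complexity.

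**Corollary 3.6.** No local dimension characterizes CWL. If a certifiable dimension characterizes CWL, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and so the polynomial hierarchy collapses (Yap, 1983).

The proof, in Appendix A.3, also applies if learnability is defined to require a sample size polynomial in $1/\epsilon$.

**Corollary 3.7.** Some countable class of VC dimension at most 6 is not learnable, but becomes learnable if the two runs share a random seed.

Appendix A.6 has the proof. In particular, CWL differs from PAC learning. The corollary also explains the form of our lower bound. An argument that averages over a fixed distribution of hard pairs would apply to learners with a shared seed, so our hard pair has to depend on the learner.

## 4. Proposed Construction

We turn a labeled hypergraph into a concept class. A coloring of the hypergraph gives a learner, and a strong failure of colorability rules out every learner.

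**Definition 4.1 (System).** Let $N,r\ge2$. A *system* is a finite hypergraph $(V,\mathcal E)$ with labels $\lambda:\mathcal E\to\mathbb Z_r$, in which every edge has $N$ vertices and distinct edges share at most one vertex.

- A set $V'\subseteq V$ is *colorable* if there is a map $\phi:V\to\mathbb Z_r$ such that every edge $K$ has at most one vertex $v\in V'$ with $\phi(v)=\lambda(K)$.
- The system is *$\delta$-rich* if there is a nonempty $V_0\subseteq V$ such that every subset of $V_0$ of size at least $\delta|V_0|$ contains an edge of each label.

### 4.1. The Concept Class

Take a prime $q\ge r$ and let $\Gamma=\mathbb F_q^2$. We use the affine lines $\ell\subset\Gamma$ of slopes $0,\dots,r-1$, and index these slopes by $\mathbb Z_r$. Fix a linear order on each such $\ell$ and on each edge $K$. The domain is $\mathcal X=\Gamma\times V$.

The *lines* of $\mathcal X$ are ordered sets with a *type* in $\mathbb Z_{2r}$:

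- $\ell\times\{v\}$ is a line of type $2a$ if $\ell$ has slope $a$;
- $\{p\}\times K$ is a line of type $2a+1$ if $K$ has label $a$.

A *segment* is an interval of a line. A *sheet* is a product $\ell\times K$ whose two kinds of lines have consecutive types $j$ and $j+1$. Its lines of type $j$ are its *rows*, and those of type $j+1$ are its *columns*. The columns inherit the order of the points in a row. A *strip* of width $w$ is a union of $w\ge1$ consecutive columns of a sheet. **The class $\mathcal H$ consists of all strips.**

Distinct edges share at most one vertex, and distinct affine lines share at most one point. This gives two facts.

**(F1)** Distinct sheets are disjoint, meet in one point, or meet in one line.

**(F2)** A line that has two points in a sheet is a row or a column of that sheet.

Informally, a sheet forces its columns to outscore its rows. A distribution on one row must lose to a distribution on two rows in a much narrower strip. That one must lose to a distribution on four rows in a still narrower strip, and so on until a single column remains. Since types are cyclic, these requirements cannot hold everywhere.

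### 4.2. The Learner

The coloring $\phi$ tells the learner where to break the cycle. For $x=(p,v)$, define the *rank* of type $j$ by
$$\rho_j(x)=\big(j-2\phi(v)-1\big)\bmod 2r\ \in\{0,\dots,2r-1\}.$$
The learner draws a sample $S$ of size $m=u^3$, and lets $S_0$ be its first $u$ entries. It stores three kinds of items.

**1) Points.** Every point of $S$ is stored with value $2r$.

**2) Segments.** For any two distinct points of $S_0$ on a line of type $j$, the segment $J$ with these endpoints is stored. Its value at $x\in J$ is $\rho_j(x)+1/(|J|+1)$.

**3) A strip.** If exactly one sheet contains $S_0$, the narrowest strip of that sheet containing $S_0$ is stored. If it has width $w$ and its rows have type $j$, its value at each of its points $x$ is $\rho_j(x)+1/(w+2)$.

The score $s_S(x)$ is the largest value of an item containing $x$. If there is no such item, the score takes a default value: $0$ if no sheet contains $S_0$, and $-1$ otherwise.

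**Proposition 4.2 (Colorable systems are easy).** The class $\mathcal H$ has VC dimension at most 6. If $\phi$ shows that $V'$ is colorable, the learner has error at most $10/u$ on every separated pair supported on $\Gamma\times V'$.

**Proposition 4.3 (Rich systems are hard).** For every $k$ there are constants $M,N,C_0$ such that the following holds for all $r\ge2$. Put $\delta=(2r)^{-M-3}$. If a system with edge size $N$ is $\delta$-rich and $q\ge C_0r|\mathcal E|/\delta$, then $m_{\mathcal H}(1/200)>k$.

These are proved in Appendices A.4 and A.5.

## 5. Conclusion

Class-wise learners succeed exactly on the classes that admit response schemes. There is no matching description of the hard classes by configurations of bounded size, and none by efficiently checkable configurations unless the polynomial hierarchy collapses. The reason is that making isolated scores comparable can require solving a global coloring problem, even at constant VC dimension.

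## Appendix A. Proof

We use three published results.

**Stable committees** (Jiang et al., 2020). Suppose each of $m$ voters assigns a real score to each of finitely many candidates. For every $t\ge1$ there is a committee of at most $t$ candidates such that, for each candidate, at most $32m/t$ voters score it strictly above every committee member.

**Stable matchings** (Aharoni & Fleiner, 2003). Suppose each vertex of a finite hypergraph with nonempty edges linearly orders the edges containing it. Then there are nonnegative edge weights with the following two properties. The total weight at each vertex is at most 1. Every edge $e$ has a vertex at which $e$ and the edges preferred to $e$ have total weight 1.

Parallel edges may be allowed here. Give each edge a private vertex. If that vertex witnesses the second property, then the edge has weight 1, so its other vertices are witnesses too.

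**Coloring** (Feige & Kilian, 1998; Zuckerman, 2007). For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\gamma$ from those with $\chi(G)\ge n^{1-\gamma}$.

### A.1. Proof of Theorem 3.2

*From a learner to a scheme.* Take an $m$-sample learner with error at most $1/(16t)$. Let $c=16tm^2$ and $\sigma(A,x)=\operatorname{med}(A,x)$. Given $S,A_1,\dots,A_t$, put $P=\operatorname{Unif}(S)$ and draw $A_0\sim P^c$ and $x\sim P$ independently.

If $\sigma(A_0,x)\le\sigma(A_j,x)$, then independent runs satisfy $s_{\operatorname{Unif}(A_0)}(x)\le s_{\operatorname{Unif}(A_j)}(x)$ with probability at least $1/4$. Averaged over $A_0$, a sample of size $m$ from $\operatorname{Unif}(A_0)$ has law $P^m$ unless an index repeats. A repetition has probability at most $m^2/c$. Since $P$ and $\operatorname{Unif}(A_j)$ are separated,
$$\Pr[\sigma(A_0,x)\le\sigma(A_j,x)]\le4\Big(\frac1{16t}+\frac{m^2}c\Big)=\frac1{2t}.$$
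A union bound over $j$ and averaging over $A_0$ give the required response.

*From a scheme to a learner.* Given $S\in\mathcal X^m$, regard its entries as voters and the $c$-tuples of its entries as candidates, with scores $\sigma$. Choose a stable committee, pad it to $t$ members, and output $s_S=\max_A\sigma(A,\cdot)$ over its members.

Let $(P,Q)$ be separated and fix the sample $T$ from $Q$. Let $S'$ consist of the entries of $S$ at which $s_S\le s_T$. If $S'$ is nonempty, apply the scheme to $S'$ and the committee of $T$. It gives a candidate that exceeds $s_T$, and hence $s_S$, on at least half of $S'$. By stability, $|S'|\le64m/t$.

We finish with the compression argument of Littlestone & Warmuth (1986). Assume $m\ge2ct$. Fix a tuple of $ct$ indices and condition on those entries. They define a score $s$. Suppose $P(s\le s_T)>256/t$. By the Chernoff bound, the probability that at most $64m/t$ of the remaining entries satisfy $s\le s_T$ is at most $e^{-16m/t}$. A union bound over the index tuples gives
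$$\operatorname{err}(P,Q)\le256/t+m^{ct}e^{-16m/t}.$$
This is at most $257/t$ for some $m=O(ct^2\log(ct))$. ∎

### A.2. Proofs of Theorems 3.4 and 3.5

A *cycle* of length $j\ge2$ consists of distinct vertices $v_1,\dots,v_j$ and distinct labeled edges $K_1,\dots,K_j$ with $v_i,v_{i+1}\in K_i$, indices taken cyclically. A uniform labeled hypergraph without cycles of length 2 is a system.

**Lemma A.1.** Fix $N,g\ge2$. Given $n,r$ and $\beta\in(0,1)$, a randomized algorithm running in time $\operatorname{poly}(n,r,1/\beta)$ outputs a system on $[n]\times[R]$, for some $R$, with no cycle of length at most $g$. Each edge has $N$ distinct first coordinates. With probability at least $2/3$, every set $A\times Z$ with $|A|=N$ and $|Z|\ge\beta R$ contains an edge of each label.

*Proof.* Put $\Delta=rn^{N+1}$ and $R=\lceil100g\Delta^g\beta^{-N}\rceil^g$. Include each labeled $N$-set with distinct first coordinates independently with probability $\pi=R^{1+1/g-N}$. For $2\le j\le g$, the expected number of cycles of length $j$ is at most
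$$(nR)^j\big(rn^NR^{N-2}\pi\big)^j=(\Delta R^{1/g})^j\le\Delta^gR.$$
With probability at least $5/6$, there are at most $6g\Delta^gR$ such cycles in total.

For a fixed label and fixed $A,Z$, the expected number of edges inside $A\times Z$ is at least $\beta^NR^{1+1/g}\ge100g\Delta^gR$. Apply the Chernoff bound and a union bound over at most $\Delta2^R$ choices. With probability at least $5/6$, all these counts are at least $50g\Delta^gR$. Delete one edge from every cycle of length at most $g$. When both events hold, every count stays positive. ∎

Given a graph $G$ on $[n]$ and $\delta\in(0,1)$, apply the lemma with $\beta=\delta n^{-N}/2$. Keep only the edges whose first coordinates form a clique of $G$. Call the result the *blow-up* of $G$. It has two properties.

**(i)** *If $\chi(G)\le r$, the whole vertex set is colorable.* Color $(i,z)$ with the color of $i$. The vertices of each edge then have distinct colors.

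**(ii)** *Suppose that $W\subseteq[n]$ is nonempty and each subset of $W$ of size at least $\delta|W|/2$ contains an $N$-clique. If the event in Lemma A.1 holds, the blow-up is $\delta$-rich.*

To prove (ii), take $V_0=W\times[R]$ and let $Y\subseteq V_0$ have density at least $\delta$. For at least $\delta R/2$ values of $z$, the set $\{i:(i,z)\in Y\}$ has size at least $\delta|W|/2$, and so contains an $N$-clique. One clique $A$ occurs for a set $Z$ of at least $\beta R$ values. Then $A\times Z\subseteq Y$ contains an edge of each label.

**Proof of Theorem 3.4.** Take $M,N,C_0$ from Proposition 4.3, and let $G$ be an instance of the coloring problem with $\gamma=1/(2(M+N+4))$. We may assume that $n$ is large. Set $r=\lceil n^\gamma\rceil$ and $\delta=(2r)^{-M-3}$. Form the blow-up with $g=2$, and build $\mathcal H$ with the least prime $q\ge\max\{r,C_0r|\mathcal E|/\delta\}$. For fixed $k$, this takes polynomial time.

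If $\chi(G)\le n^\gamma$, then (i) and Proposition 4.2 give (a).

Suppose $\chi(G)\ge n^{1-\gamma}$. Repeatedly remove independent sets of size greater than $2n^\gamma$. Fewer than $n^{1-\gamma}/2$ sets are removed. The remaining set $W$ therefore has at least $n^{1-\gamma}/2$ vertices, and it has no independent set of size greater than $2n^\gamma$.

By the usual Ramsey bound, a graph on $t^{N-1}$ vertices has an $N$-clique or an independent set of size $t$. Hence every subset of $W$ of size at least $(3n^\gamma)^N$ contains an $N$-clique. For large $n$, our choice of $\gamma$ gives
$$\delta|W|/2\ \ge\ \tfrac14(4n^\gamma)^{-M-3}n^{1-\gamma}\ \ge\ (3n^\gamma)^N.$$
By (ii) and Proposition 4.3, (b) holds with probability at least $2/3$. ∎

**Proof of Theorem 3.5.** We may assume $g\ge2$. Take $r=2$, $\delta=4^{-M-3}$, and the complete graph on $n\ge2N/\delta$ vertices. By (ii), it has a $\delta$-rich blow-up with no cycle of length at most $g$. For large $q$, the class satisfies (b).

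Let $Y\subseteq\mathcal X$ have at most $g$ points, and let $V'$ be its projection to $V$. The incidence graph between $V'$ and $\mathcal E$ is a forest. Root each component that meets $V'$ at a vertex of $V'$. Give every other vertex of $V'$ the color that differs from the label of its parent edge, and color the remaining vertices arbitrarily. In an edge $K$, the only vertex of $V'$ that can have color $\lambda(K)$ is the parent of $K$. So $V'$ is colorable, and Proposition 4.2 gives (a) for $\mathcal H_Y$. ∎

### A.3. Proof of Corollary 3.6

Suppose $(D_j)$ characterizes CWL. The finite classes satisfying (a) form a uniformly learnable family. So there are numbers $t_j$ such that $D_j<t_j$ on all of them.

We claim that for some $k$, every finite class with $m_{\mathcal H}(1/200)>k$ has $D_j(\mathcal H)\ge t_j$ for some $j\le k$. Otherwise, choose a counterexample $\mathcal H^{(k)}$ for each $k$. Each $D_j$ is bounded on this family, since $D_j(\mathcal H^{(k)})<t_j$ for all $k\ge j$. But the family is not uniformly learnable, a contradiction.

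For this $k$, the condition "$D_j\ge t_j$ for some $j\le k$" holds in case (b) and fails in case (a). If the dimension is local, the condition passes to a restriction of bounded size, contradicting Theorem 3.5.

If the dimension is certifiable, the condition is in NP. The random object in Lemma A.1 depends only on the number of vertices of $G$, so a successful outcome can be supplied as advice. The reduction in Theorem 3.4 then places the complement of an NP-complete language in NP/poly. ∎

### A.4. Proof of Proposition 4.2

If a sample lies in a strip $h$, all its stored items lie in $h$. For segments this follows from (F2). A stored strip belongs to the only sheet containing $S_0$, which is the sheet of $h$. Thus the score is $-1$ outside $h$.

**Covering the test point.** For nonempty $Y$, let $\operatorname{cl}(Y)$ be the intersection of all sheets containing $Y$, or $\mathcal X$ if there are none. By (F1) and (F2), it is a point, a line, a sheet or $\mathcal X$.

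Let $Y$ be a sequence of $u+1$ points. By adding entries that enlarge the closure, we find at most four entries with closure $\operatorname{cl}(Y)$. Mark them. If $\operatorname{cl}(Y)$ is a sheet, also mark one entry in the first occupied column and one in the last. If it is a line, also mark one first and one last entry in its order.

Take an unmarked entry $x$, and let the other $u$ entries form $S_0$. Then $\operatorname{cl}(S_0)=\operatorname{cl}(Y)$. If this closure is $\mathcal X$, the default score is 0. Otherwise $x$ lies in a stored point, segment or strip. In both cases the score at $x$ is nonnegative.

At most six entries are marked. So any seven points include one that belongs to every strip containing the other six. This bounds the VC dimension by 6.

Now let $(P,Q)$ be separated by $h$. The entries of $S_0$ and the test point $x$ are exchangeable, so $s_S(x)\ge0$ except with probability at most $6/(u+1)$. If $P(h)=0$, then $s_T(x)=-1$, and we are done.

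Assume from now on that $P(h)=1$. Let $h$ have width $w$ in a sheet $\Sigma$ whose rows have type $j$.

**The learner's own score.** Call $x$ *exceptional* for a line of type $i$ through it if $\rho_i(x)=0$. For $x=(p,v)$, this means that the line is $\{p\}\times K$ with $\lambda(K)=\phi(v)$. Each line thus has at most one exceptional point in $\Gamma\times V'$. At a point that is not exceptional, $\rho_i(x)=\rho_{i-1}(x)+1$.

We claim that, except with probability at most $7/(u+1)$,
$$s_S(x)\ge\rho_j(x)+\frac1{w+2}.\tag{1}$$
Use the marking above. If $\operatorname{cl}(Y)$ is a column of $\Sigma$, mark one further entry holding its exceptional point, if there is one. An unmarked entry is then of one of four kinds:

- a stored point;
- a point of a stored strip of $\Sigma$ inside $h$;
- a point of a stored row segment inside $h$;
- a nonexceptional point of a stored column segment.

Each kind satisfies (1). At most seven entries are marked, so the claim follows by exchangeability.

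**The rival score.** Fix $T$, all of whose points lie outside $h$. Its default score is below the right side of (1). We go through its segments and its strip, collecting a set $Z$ of special points.

1. *A strip of $\Sigma$, or a segment of a row of $\Sigma$.* Both ends lie outside $h$. If the item meets $h$, its width or length is therefore at least $w+2$. Its value is at most $\rho_j(x)+1/(w+3)$, which (1) exceeds.
2. *A segment of a column of $\Sigma$.* The column contains points of $T$, so it is disjoint from $h$.
3. *Any other segment, or a strip whose sheet meets $\Sigma$ in at most one point.* The item has at most one point in $\Sigma$. Put that point in $Z$.
4. *A strip whose sheet $\Sigma'$ meets $\Sigma$ in a line $\Lambda$, say of type $i$.* The strip meets $\Lambda$ in a possibly empty segment $J$. If $\Lambda$ is a row of $\Sigma'$, the value on $J$ is $\rho_i(x)+1/(|J|+2)$. If $\Lambda$ is a column of $\Sigma'$, the value is less than $\rho_i(x)$ at nonexceptional points. In that case put the exceptional point of $\Lambda$ in $\Gamma\times V'$, if any, in $Z$.

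By (F1) and (F2), this list is complete. Case 4 occurs at most once. In that case, if $x\in S_0$ or $x$ lies between two points of $S_0\cap J$, then $s_S(x)\ge\rho_i(x)+1/(|J|+1)$. This exceeds the strip's value outside $Z$. Otherwise a test point in $J$ is the unique first or unique last of the $u+1$ exchangeable points that lie in $J$. This has probability at most $2/(u+1)$.

Finally, $|Z|\le\binom u2+1\le u^2$, and $Z$ does not depend on $S$ or $x$. If $x\in S$, then $s_S(x)=2r>s_T(x)$. Also
$$\Pr[x\in Z\setminus S]=\sum_{z\in Z}P(z)(1-P(z))^m\le\frac{u^2}{m+1}.$$
Altogether,
$$\operatorname{err}(P,Q)\le\frac9{u+1}+\frac{u^2}{m+1},\tag{2}$$
which is at most $10/u$ for $m=u^3$. ∎

### A.5. Proof of Proposition 4.3

Choose a power of two $M=2^L\ge20k^2$, and put
$$B=100M^2,\qquad N=(2B)^{L+1},\qquad C_0=4BNM2^N.$$
Suppose for a contradiction that a $k$-sample learner has error at most $1/200$ on all separated pairs. This also covers learners that use fewer examples.

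The first two lemmas hold for any threshold function $\theta:\mathcal X\to\mathbb R$. Define
$$e(P)=\Pr_{x\sim P}\big[s_P(x)\ge\theta(x)\big],$$
where the probability includes an independent run of the learner. We use three terms.

- A point $x$ is *low for $Q$* if $\Pr[s_Q(x)\le\theta(x)]\ge1/2$.
- A *piece* is a pair $(Q,E)$ such that $Q(E)\ge1/4$ and every point of $E$ is low for $Q$.
- A set $U$ is *weak* if $|U|=M$ and $e(\operatorname{Unif}(U))<1/4$.

By Markov's inequality, $e(Q)\le1/4$ implies that the low points have $Q$-mass at least $1/2$.

**Lemma A.2 (Merging).** Let $P$ be a mixture of distributions $Q_i(\cdot\mid E_i)$, where each $(Q_i,E_i)$ is a piece. Suppose each $Q_i$ is supported in a strip $h_i$ with $P(h_i)\le1/B$. Then $e(P)\le1/20$. Moreover, $M$ independent draws from $P$ form a weak set with probability at least $1/2$.

*Proof.* Let $P_i=P(\cdot\mid\mathcal X\setminus h_i)$. The pair $(Q_i,P_i)$ is separated. Since the two runs are independent,
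$$\frac1{200}\ \ge\ \sum_{x\in E_i}Q_i(x)\cdot\frac12\Pr[s_{P_i}(x)\ge\theta(x)]\ \ge\ \frac18\Pr_{x\sim Q_i(\cdot\mid E_i)}[s_{P_i}(x)\ge\theta(x)].$$
The total variation distance between $P_i^k$ and $P^k$ is at most $k/B\le1/100$. Averaging over $i$ gives $e(P)\le8/200+1/100=1/20$.

Let $A\sim P^M$. Drawing a test point and $k$ training points from $\operatorname{Unif}(A)$ repeats an index with probability at most $k^2/M\le1/20$. If no index repeats, these points are independent draws from $P$. Thus $\mathbb E\,e(\operatorname{Unif}(A))\le1/10$, and $e(\operatorname{Unif}(A))<1/4$ with probability at least $3/5$.

Every atom of $P$ lies in some $h_i$, and so has mass at most $1/B$. The entries of $A$ are therefore distinct except with probability at most $M^2/B=1/100$. ∎

The conclusion of Lemma A.2 is strong enough to produce new pieces. So it can be applied repeatedly without accumulating error.

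**Lemma A.3 (From columns to a row).** Choose $M$ rows and $N$ columns of a sheet. Suppose that in each chosen column, the points on the chosen rows form a weak set. Then some chosen row contains a weak set within the chosen columns.

*Proof.* For $t=0,\dots,L$ we construct $(2B)^{L+1-t}$ distributions with $e\le1/4$. They lie in pairwise disjoint strips, on the chosen columns, and on a common set of $M/2^t$ chosen rows. For $t=0$, take the uniform distributions on the given weak sets.

For $t<L$, split the common rows into two equal halves. For each distribution, the low points in one of the halves have mass at least $1/4$. At least half of the distributions have this property for the same half. They give $B(2B)^{L-t}$ pieces.

Order these pieces by their strips and divide them into consecutive groups of $B$. Apply Lemma A.2 to the equal-weight mixture of each group. The mixtures lie on the selected half of the rows. They lie in disjoint strips because the groups are consecutive. This completes the step.

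At $t=L$ there are $2B$ distributions on one row. Each forms a piece with its set of low points. Merge $B$ of them. The last assertion of Lemma A.2 gives the weak set. ∎

We now choose $\theta$ so that weak sets are plentiful on long lines but absent from short segments. Two applications of Lemma A.3 will then produce a weak set in a short segment.

**Step 1: Choosing the threshold.** Put $b=NM2^N|\mathcal E|/\delta$, so that $q\ge4rbB$. Partition each of our affine lines in $\Gamma$ into intervals of size between $b$ and $2b$. A *block* is a set $I\times\{v\}$, where $I$ is one of these intervals and $v\in V$.

Form an auxiliary hypergraph on $\mathcal X$. For each block, each nonempty subset $U$ of the block, and each $E\subseteq U$ with $|E|\ge|U|/2$, add an edge $(U,E)$ with vertex set $E$. A point $x$ prefers edges with smaller $\operatorname{med}(U,x)$, with ties broken arbitrarily.

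Take stable weights. Every point is the only vertex of some edge, so the total weight at every point is exactly 1. Define
$$\theta(x)=\max\{\operatorname{med}(U,x):(U,E)\text{ has positive weight and }x\in E\}.$$
For every edge of positive weight, $(\operatorname{Unif}(U),E)$ is a piece.

*No block contains a weak set.* Suppose $U$ were one. Let $E$ be the set of $x\in U$ with $\Pr[s_{\operatorname{Unif}(U)}(x)\ge\theta(x)]<1/2$. Then $|E|\ge|U|/2$ by Markov's inequality, and $\operatorname{med}(U,x)<\theta(x)$ throughout $E$. Stability gives a point $x\in E$ at which all the weight is on $(U,E)$ and on edges preferred to it. At that point $\theta(x)\le\operatorname{med}(U,x)$, a contradiction.

**Step 2: Many weak sets.** Let $V_0$ witness richness. Let $w_a(x)$ be the weight at $x$ of the auxiliary edges that come from blocks of slope $a$. Since $\sum_aw_a(x)=1$, some slope has average weight at least $1/r$ on $\Gamma\times V_0$. Write this slope as $a+1$.

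The lines $\ell\times\{v\}$ of this slope with $v\in V_0$ partition $\Gamma\times V_0$. At least a $1/(2r)$ fraction of them have average weight at least $1/(2r)$. By richness, fewer than $\delta|V_0|\le|V_0|/(4r)$ vertices of $V_0$ lie in no edge of $\mathcal E$ with label $a+1$. So at least a $1/(4r)$ fraction of the lines both have average weight at least $1/(2r)$ and are rows of some sheet.

On such a line, let $P$ be proportional to $w_{a+1}$. Its atoms are at most $2r/q$. It is a mixture of the distributions $\operatorname{Unif}(E)$ over the positive-weight edges $(U,E)$ from blocks of this line. Each of these blocks is the intersection of the line with a strip, and has $P$-mass at most $4rb/q\le1/B$. So Lemma A.2 applies to $P$.

Since $P$ is at most $2r$ times the uniform distribution on the line, $M$ uniform draws form a weak set with probability at least $(2r)^{-M}/2$.

Now draw a uniform affine line $\ell$ of slope $a+1$, a set $U$ of $M$ independent uniform points of $\ell$, and a uniform $v\in V_0$. Then
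$$\Pr\big[U\times\{v\}\text{ is weak}\big]\ \ge\ \frac1{4r}\cdot\frac{(2r)^{-M}}2\ \ge\ 2\delta.$$

**Step 3: From type $2a+2$ to type $2a+1$.** With probability at least $\delta$ over $(\ell,U)$, the set of $v\in V_0$ for which $U\times\{v\}$ is weak has density at least $\delta$. It then contains an edge $K$ of label $a$. In the sheet $\ell\times K$, the lines $\ell\times\{v\}$ are the columns. Lemma A.3 gives $p\in U$ and $K'\subseteq K$ such that $\{p\}\times K'$ is weak.

Call $p\in\Gamma$ *good* if $\{p\}\times K'$ is weak for some subset $K'$ of an edge $K$ of label $a$. Each of the $M$ draws forming $U$ is uniform on $\Gamma$. By a union bound, at least a $\delta/M$ fraction of $\Gamma$ is good. There are at most $2^N|\mathcal E|$ pairs $(K,K')$. So one pair works for a set of points $p$ of density at least
$$\frac{\delta}{M2^N|\mathcal E|}=\frac Nb.$$

**Step 4: From type $2a+1$ to type $2a$.** The intervals of slope $a$ partition $\Gamma$ and have size at least $b$. Hence one of them, say $I\subseteq\ell'$, contains $N$ points $p$ for which $\{p\}\times K'$ is weak.

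In the sheet $\ell'\times K$, the lines $\{p\}\times K$ are the columns. Apply Lemma A.3 to these $N$ columns and the $M$ rows indexed by $K'$. It gives a weak set inside a block $I\times\{v\}$. This contradicts Step 1. ∎

### A.6. Proof of Corollary 3.7

For each $k$, apply property (ii) of Appendix A.2 and Proposition 4.3 to a sufficiently large complete graph, with $r=k+1$. This gives a finite class satisfying (b). Take the union of these classes on disjoint domains. The union is not learnable. Facts (F1) and (F2) still hold, so the covering argument of Appendix A.4 bounds its VC dimension by 6.

With a shared seed, give all vertices of each component one common, uniformly random color. Run the learner of Section 4.2 with $m\ge u$ examples, using each component's value of $r$ on that component.

The proof of (2) used colorability only to handle exceptional points on two lines: the closure of $S_0$ and $x$, when that is a column, and the line $\Lambda$ in case 4. Neither line depends on the seed. A test point in a component with $r$ labels is therefore exceptional for one of them with probability at most $2/r$.

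Fix $\eta>0$, and let $F$ be the finite union of the components with $r<1/\eta$. The event $x\in F\setminus S$ has probability at most $|F|/(m+1)$, and no point of $S$ is an error. So the error is at most
$$\frac9{u+1}+2\eta+\frac{u^2+|F|}{m+1}.$$
Choosing $\eta$, then $u$, then $m$ makes this arbitrarily small for all separated pairs. ∎

## Appendix B. Limitations

The results concern separated classes, and the constant $1/200$ is not optimized. The reduction in Theorem 3.4 is randomized because of Lemma A.1. Corollary 3.6 does not exclude parameters that are neither local nor certifiable. The sequence $c_{\mathcal H}(t)$, which quantifies over all scoring rules, does characterize CWL by Theorem 3.2. We do not know whether one fixed value of $t$ suffices.
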